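# Sharper statistical query lower bounds for intersections of halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Klivans and Sherstov showed that $2^{\Omega(\sqrt n)}$ statistical queries are needed to learn an intersection of $\sqrt n$ low-weight halfspaces on the $n$-dimensional Boolean cube. We raise this bound to $n^{\Omega(\sqrt n)}$, even for queries of tolerance $2^{-n^{0.49}}$. More generally, for $t\le k\le\sqrt n$ we construct $(2k/t)^{\Omega(\sqrt n)}$ intersections of $k$ low-weight halfspaces with pairwise correlations $2^{-\Omega(t)}$.

We also prove that the statistical query dimension is $2^{\omega(\sqrt n)}$ as soon as $k=\omega(\sqrt n)$. On the cube it is $2^{\Omega(\sqrt{n\log k})}$ for $n^{0.51}\le k\le 2^n$. For intersections with margin $\rho$ in $\mathbb R^n$, we show that it is $2^{\Theta(\sqrt{n\log(1/\rho)\log k})}$ over a wide range of parameters. This matches the exponent in the running time of Patel and Vempala's recent algorithm, including both logarithmic factors.

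**Keywords** Intersections of halfspaces · Statistical queries · SQ dimension · Margin · Lower bounds for learning

## 1 Introduction

In the *statistical query* (SQ) model of Kearns (1998), a learner sees no individual examples. It asks for expectations of bounded functions of a labeled example and receives them up to an additive error, the *tolerance*. Lower bounds in this model need no complexity assumptions. They are usually proved by exhibiting many nearly uncorrelated concepts. The *SQ dimension* of Blum et al. (1994) is the largest $N$ for which some $N$ concepts have pairwise correlations at most $1/N$.

Klivans and Sherstov (2007) applied this method to $\mathrm{MAJ}_k$, the intersections of $k$ majorities on $\{-1,1\}^n$. Their main theorem gives SQ dimension $n^{\Omega(k/\log k)}$ for $\log n\le k\le\sqrt n$, and thus $2^{\Omega(\sqrt n)}$ for $k=\sqrt n$.

Later work improved the bound for small $k$. Tiegel (2024) showed that, for $k$ up to a small power of $n$, learning an intersection of $k$ halfspaces in $\mathbb R^n$ takes tolerance $n^{-\Omega(k)}$ or $2^{n^{\Omega(1)}}$ queries. Patel and Vempala (2026, Appendix A) gave a Boolean version, with SQ dimension $\binom{m}{\le 2k}$ for $n=m^2+m$. None of these results gives more than $2^{O(\sqrt n)}$ queries.

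Larger query bounds are known when the tolerance is quasipolynomial. Feldman and Ghazi (2017) derive them for DNF formulas from the planted constraint satisfaction bounds of Feldman et al. (2018). Those instances are supported on $n^{O(\log n)}$ points, so they say nothing about much smaller tolerances.

On the algorithmic side, Patel and Vempala (2026) PAC learn intersections of $k$ halfspaces with margin $\rho$ to constant error in time

$$\mathrm{poly}(k,1/\rho)\cdot 2^{O(\sqrt{n\log(1/\rho)\log k})}. \tag{1.1}$$

For polynomial $k$ and $1/\rho$, this is $n^{O(\sqrt n)}$. As they point out, the known lower bounds match (1.1) up to the logarithmic factors in the exponent. This paper addresses those factors.

### 1.1 Our results

Let $\mathrm{HS}_{k,W}$ denote the intersections of at most $k$ halfspaces of integer weight at most $W$. The domain is $\{-1,1\}^n$ unless we say otherwise. Write $\mathrm{sqdim}_\mu(\mathcal C,\gamma)$ for the largest number of concepts in $\mathcal C$ whose pairwise correlations under $\mu$ are at most $\gamma$ in absolute value. Our main theorem is as follows.

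**Theorem 1.1** *There is an absolute constant $c>0$ with the following property. Let $2\le k\le\sqrt n$, $1\le t\le k$ and $W=72nk/t$. Then, for an explicit distribution $\mu$ on $\{-1,1\}^n$,*

$$\mathrm{sqdim}_\mu(\mathrm{HS}_{k,W},\,2^{-ct})\ \ge\ (2k/t)^{c\sqrt n}.$$

The case $t=k=\sqrt n$ recovers the $2^{\Omega(\sqrt n)}$ bound for low-weight halfspaces. For $k=\sqrt n$ and any tolerance $2^{-o(\sqrt n)}$, the theorem forces $2^{\omega(\sqrt n)}$ queries. Taking $t$ polynomially smaller than $k$ gives the bound in the abstract.

**Corollary 1.2** *Fix $0<\epsilon<1/2$ and let $n^\epsilon\le k\le\sqrt n$. An SQ algorithm with tolerance $\tau=2^{-k^{1-\epsilon}}$ needs $n^{\Omega(\sqrt n)}$ queries to learn $\mathrm{HS}_{k,n^2}$ to error $(1-\tau)/2$.*

With slightly more than $\sqrt n$ halfspaces, we improve the SQ dimension itself, and hence the query bound and the tolerance together.

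**Theorem 1.3** *Fix $0<\epsilon\le1$. Let $\sqrt n\le k\le2^n$ and $W=5n^{1+\epsilon}$. Then*

$$\mathrm{sqdim}(\mathrm{HS}_{k,W})\ \ge\ 2^{\Omega\left(\sqrt{n\log(2k/\sqrt n)}\right)}.$$

Over larger domains, we determine the exponent up to a constant factor. Let $\mathrm{sqdim}(n,k,\rho)$ be the largest SQ dimension, over distributions on $\mathbb R^n$, of the intersections of $k$ halfspaces with margin $\rho$.

**Theorem 1.4** *Fix $0<\epsilon\le1$ and let $k\ge n^{1/2+\epsilon}$.*

(a) *If $\rho\le n^{-1-\epsilon}$ and $\rho^{-\epsilon}\le k\le\rho^{-n}$, then $\mathrm{sqdim}(n,k,\rho)=2^{\Theta(\sqrt{n\log(1/\rho)\log k})}$.*

(b) *If $k\le n^n$, then $\mathrm{HS}_{k,n^2}$ on the grid $\{0,\dots,n\}^n$ has SQ dimension $2^{\Theta(\sqrt{n\log n\log k})}$. For polynomial $k$, this is $n^{\Theta(\sqrt n)}$.*

So neither logarithm in (1.1) can be removed by an SQ algorithm whose cost counts both its queries and its inverse tolerance.

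Our last result passes $2^{O(\sqrt n)}$ for the class $\mathrm{MAJ}_k$ itself.

**Theorem 1.5**

(a) *For integers $3\le t\le k\le\sqrt n$, we have $\mathrm{sqdim}(\mathrm{MAJ}_k,2^{-\Omega(t)})\ge2^{\Omega(\sqrt{n\log k/\log t})}$.*

(b) *For $\sqrt n\le k\le2^n$, we have $\mathrm{sqdim}(\mathrm{MAJ}_k)\ge2^{\Omega(\sqrt{n\log k/\log n})}$.*

These results have two limits. For $k\le\sqrt n$, the gain is in the number of queries at a given tolerance. We do not improve the ordinary SQ dimension in that range, and we obtain no superpolynomial bound for constant $k$. Also, for $k\ge n^{0.51}$, the exponent in Theorem 1.3 is a factor $O(\sqrt{\log n})$ below our upper bound.

### 1.2 Our techniques

Our hard functions are *square waves*: they output the top bit of an inner product modulo $q=2^b$. The earlier bounds of order $2^{\sqrt n}$ hide about $\sqrt n$ bits in the target. We hide about $\sqrt n$ residues modulo $q$.

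For Theorem 1.1, the residues appear only in the weights, so they cost almost no extra dimensions. The inputs are sparse, which keeps the number of halfspaces independent of $q$. Two targets are nearly uncorrelated once their hidden vectors are far apart in *Hamming* distance, however small the angle between them. A code of constant rate therefore supplies $q^{\Omega(\sqrt n)}$ targets.

For exact orthogonality, the inputs also range over all residues. A product of two $b$-bit inputs takes one real coordinate or $2b$ Boolean coordinates, whereas multiplying bit by bit would take $b^2$. This saving produces the logarithmic factors in Theorems 1.3 and 1.4.

Several ingredients are borrowed. The square wave is essentially the decryption function of Regev (2009). Klivans and Sherstov (2007, 2009) and Tiegel (2024) use quadratic inequalities to exclude values or intervals of a linear form. Our sparse inputs resemble the hyperedge encoding of Daniely and Vardi (2021). Enumerating the inner products of separate blocks is familiar from the protocol of Aaronson and Wigderson (2009). Our upper bound adapts the sampling idea of Patel and Vempala (2026) to the SQ dimension.

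### 1.3 Organization

Section 2 fixes definitions. Section 3 represents square waves as intersections of halfspaces. Section 4 bounds their correlations and derives the lower bounds on the cube. Section 5 proves the upper bound and Theorem 1.4.

## 2 Preliminaries

Concepts take values in $\{-1,1\}$, with $1$ meaning "true." A *halfspace* is a condition $a\cdot z\ge\theta$. When $a$ and $\theta$ are integral, its *weight* is $|\theta|+\sum_i|a_i|$. A *majority* on $\{-1,1\}^n$ is a condition $\sum_{i\in S}z_i\ge0$ with $S\subseteq\{1,\dots,n\}$.

We use the notion of margin from Patel and Vempala (2026). Let $\mu$ be a distribution on $\mathbb R^n$ with $0<R<\infty$, where $R=\sup_{z\in\operatorname{supp}\mu}\|z\|_2$. An intersection of $k$ halfspaces has *margin $\rho$* under $\mu$ if it can be written as $\bigwedge_{i=1}^k(a_i\cdot z\ge\theta_i)$, with $\|a_i\|_2\le1$, so that every negative point of the support satisfies $a_i\cdot z\le\theta_i-\rho R$ for some $i$.

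We need asymptotically good codes. The following form, valid for all lengths, follows from Justesen's construction by padding with zeros.

**Theorem 2.1** (Justesen 1972) *There is a constant $\delta>0$ such that, for every $m\ge1$, some explicit code $C_m\subseteq\{0,1\}^m$ has size at least $2^{\delta m}$ and minimum distance at least $\delta m$.*

### 2.1 Fourier transform

Let $q=2^b$ with $b\ge1$, and let $\zeta=e^{2\pi\mathrm i/q}$. Define $\sigma:\mathbb Z\to\{-1,1\}$ by

$$\sigma(y)=\begin{cases}1&\text{if }(y\bmod q)<q/2,\\-1&\text{otherwise.}\end{cases}$$

Write $\sigma(y)=\sum_{a=0}^{q-1}\hat\sigma(a)\zeta^{ay}$. Parseval's identity gives $\sum_a|\hat\sigma(a)|^2=1$. Since $\sigma(y+q/2)=-\sigma(y)$, we have $\hat\sigma(a)=0$ for even $a$. Hence, for $y$ uniform modulo $q$ and any integers $A,B$,

$$\mathbf E_y[\sigma(y+A)\sigma(y+B)]=\sum_{a\text{ odd}}|\hat\sigma(a)|^2\zeta^{a(A-B)}.\tag{2.1}$$

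### 2.2 Statistical query dimension

A statistical query is a function $Q(z,y)$ with values in $[-1,1]$. For target $f$ and tolerance $\tau$, the oracle may return any number within $\tau$ of $\mathbf E_{z\sim\mu}[Q(z,f(z))]$.

As above, $\mathrm{sqdim}_\mu(\mathcal C,\gamma)$ is the largest $N$ for which some $f_1,\dots,f_N\in\mathcal C$ satisfy $|\mathbf E_\mu[f_if_j]|\le\gamma$ for all $i\ne j$. Requiring $\gamma=1/N$ defines $\mathrm{sqdim}_\mu(\mathcal C)$. Omitting $\mu$ means maximizing over it.

The link with learning is standard (Blum et al. 1994; Szörényi 2009). We include a proof in the form we use.

**Proposition 2.2** *Suppose $\mathrm{sqdim}_\mu(\mathcal C,\tau^2/2)\ge N$. Consider a randomized algorithm that makes at most $T$ queries of tolerance $\tau$ and, for every target and every valid oracle, has error at most $(1-\tau)/2$ with probability at least $1/2$. Then $T\ge\tau^2N/4-1$.*

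*Proof* Let $f_1,\dots,f_N$ witness the dimension, and let $|g|\le1$. Suppose $M\ge1$ of the $f_i$ satisfy $|\mathbf E[f_ig]|\ge\tau$. Cauchy–Schwarz, applied to their signed sum, gives $M^2\tau^2\le M+M^2\tau^2/2$. So $M\le2/\tau^2$.

Write each query as $g_0(z)+y\,g_1(z)$, where $|g_1|\le1$. Let the oracle answer $\mathbf E[g_0]$ whenever that answer is valid. Fix the algorithm's coins and consider the run in which every answer is $\mathbf E[g_0]$. It determines at most $T$ functions $g_1$ and one hypothesis. At most $2(T+1)/\tau^2$ of the targets have absolute correlation $\tau$ or more with one of these functions. On every other target, the algorithm follows this run and fails. Averaging over coins and targets gives $1/2\le2(T+1)/(\tau^2N)$. □

### 2.3 Notation

Logarithms are to base $2$. In the results of Sect. 1.1, $n$ is sufficiently large, and implied constants depend only on $\epsilon$. We always have $q=2^b$, and we identify $\mathbb Z_q$ with the integers $0,\dots,q-1$.

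For $w\in\mathbb Z_q^m$ and $x=(x_0,\dots,x_m)\in\mathbb Z_q^{m+1}$, the *square wave* $F_w$ is

$$F_w(x)=\sigma(x_0+w_1x_1+\dots+w_mx_m).$$

We put $w_0=1$. Sums are taken over the integers.

For $m=su$, the *sparse distribution* $\nu_{s,u}$ on $\mathbb Z_q^{m+1}$ is defined as follows. The coordinate $x_0$ is uniform in $\mathbb Z_q$. The other coordinates form $s$ groups of size $u$. With probability $1/2$ a group is all zero. Otherwise it has a single $1$, in a uniformly random position, and zeros elsewhere. The groups and $x_0$ are independent.

## 3 Computing square waves with halfspaces

We say that a class $\mathcal C$ *realizes the square waves on* $X\subseteq\mathbb Z_q^{m+1}$ if there is a map $\phi$ from $X$ to the domain of $\mathcal C$ with the following property: for every $w\in\mathbb Z_q^m$, some $f_w\in\mathcal C$ satisfies $F_w=f_w\circ\phi$ on $X$. The map must not depend on $w$.

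In that case, let $\nu$ be any distribution on $X$ and let $\mu$ be its image under $\phi$. Then

$$\mathbf E_\mu[f_wf_{w'}]=\mathbf E_\nu[F_wF_{w'}].\tag{3.1}$$

All our maps are explicit. The dimension can always be increased by appending unused coordinates, set to $1$ on the cube and to $0$ elsewhere.

### 3.1 Sparse inputs: one halfspace per period

On sparse inputs, the inner product ranges over only a few periods of $\sigma$, whatever the value of $q$.

**Lemma 3.1** *Let $m=su$ and $d=(m+b)^2$. Then $\mathrm{HS}_{s+1,\,9dq^2}$ on $\{-1,1\}^d$ realizes the square waves on the support of $\nu_{s,u}$.*

*Proof* Let $\xi\in\{0,1\}^{m+b}$ list the binary digits of $x_0$, followed by $x_1,\dots,x_m$. Define $\phi(x)$ to have coordinates $y_{ii'}=2\xi_i\xi_{i'}-1$, for all ordered pairs $(i,i')$.

Fix $w$ and put $G=x_0+\sum_{i\ge1}w_ix_i$. Then $G=\sum_iv_i\xi_i$ for integers $0\le v_i<q$. At most $s$ of $x_1,\dots,x_m$ are nonzero, so $0\le G<(s+1)q$. For $j=0,\dots,s$, let

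$$P_j=(G-jq-q/2)\,(G-jq-q+1).$$

The integer $P_j$ is nonpositive exactly when $jq+q/2\le G\le jq+q-1$. Therefore

$$F_w(x)=1\iff\bigwedge_{j=0}^s\,(2P_j-1\ge0).$$

Expand $P_j$ as a polynomial in $\xi$. Since $s+1\le m+b$, the absolute values of its coefficients sum to at most $((m+b)q+(s+1)q)^2\le4dq^2$. Now substitute $\xi_i=(1+y_{ii})/2$ in the linear terms and $\xi_i\xi_{i'}=(1+y_{ii'})/2$ in the quadratic terms. This turns $2P_j-1$ into an integer affine form in $y$, of weight at most $8dq^2+1$. □

### 3.2 General inputs: one halfspace per profile

The next construction uses more halfspaces and fewer dimensions. Partition $\{0,\dots,m\}$ into *blocks* $B_1,\dots,B_r$. The *$w$-profile* of $x$ is the integer vector

$$\Big(\sum_{i\in B_1}w_ix_i,\ \dots,\ \sum_{i\in B_r}w_ix_i\Big).$$

It determines $F_w(x)$.

**Lemma 3.2** *Let every block have size at most $L$, and put $d=2rL^2$. Suppose that, for every $w$, at most $k$ different $w$-profiles occur on $X$. Then each of the following classes realizes the square waves on $X$:*

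(a) *$\mathrm{HS}_{k,\,2dq^4}$ on $\{0,\dots,q^2-1\}^d$, where each $f_w$ moreover has margin $1/(4dq^5)$ under the induced distribution;*

(b) *$\mathrm{HS}_{k,\,5dq^5}$ on $\{-1,1\}^{2bd}$;*

(c) *$\mathrm{MAJ}_k$ on $\{-1,1\}^{320d}$, provided that $q=2$.*

*Proof* (a) For each ordered pair $(i,i')$ within a block, give $\phi(x)$ two coordinates, equal to $x_ix_{i'}$ and $x_i$. Pad with zeros to length $d$.

Fix $w$. For each profile that occurs on $X$ with $F_w=-1$, choose a representative $x^*\in X$ and let

$$P=\sum_{j=1}^r\Big(\sum_{i\in B_j}w_i(x_i-x_i^*)\Big)^2=\sum_{j=1}^r\sum_{i,i'\in B_j}w_iw_{i'}\big(x_ix_{i'}-2x_{i'}^*x_i+x_i^*x_{i'}^*\big).$$

Then $P=0$ if $x$ and $x^*$ have the same profile, and $P\ge1$ otherwise. So $F_w$ is the conjunction of at most $k$ conditions $P\ge1$.

In terms of $z=\phi(x)$, we have $P=a\cdot z+a_0$, with integer coefficients satisfying

$$|a_1|,\dots,|a_d|\le2q^3,\qquad 0\le a_0\le dq^4/2.$$

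The condition $P\ge1$ thus has weight at most $2dq^3+dq^4/2\le2dq^4$.

For the margin, use the equivalent condition $P\ge1/2$. Every point of $\phi(X)$ is at distance at least $1/(4q^3\sqrt d)$ from its boundary and has norm at most $q^2\sqrt d$. The ratio is $1/(4dq^5)$.

(b) Write each coordinate in binary, as $z_i=\sum_{l=0}^{2b-1}2^l(1+y_{il})/2$ with $y_{il}\in\{-1,1\}$. Then

$$2P-1=\sum_{i=1}^d\sum_{l=0}^{2b-1}2^la_i\,y_{il}+A,\qquad A=(q^2-1)\sum_{i=1}^da_i+2a_0-1.\tag{3.2}$$

The coefficients of the $y_{il}$ have total absolute value at most $2dq^5$, and $|A|\le3dq^5$.

(c) For $q=2$, the form (3.2) has $2d$ variables, with coefficients at most $32$ in absolute value, and $|A|\le96d$. Take $32$ copies of each of $y_{il}$ and $-y_{il}$, and $96d$ copies of each of the constants $1$ and $-1$. This makes $320d$ coordinates. Every form (3.2) is the sum of a subset of them. Its value is odd, so ties do not occur. □

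## 4 SQ dimension on the Boolean cube

It remains to find many nearly uncorrelated square waves. Suppose $x_0$ is uniform and independent of $x_1,\dots,x_m$. By (2.1) and Parseval's identity,

$$\big|\mathbf E[F_wF_{w'}]\big|\le\max_{a\text{ odd}}\Big|\mathbf E\Big[\zeta^{\,a\sum_{i=1}^m(w_i-w_i')x_i}\Big]\Big|.\tag{4.1}$$

An odd $a$ is invertible modulo $q$. Hence $\zeta^{a(w_i-w_i')}\ne1$ at every position where $w$ and $w'$ differ.

**Lemma 4.1** *Let $m=su$. There is an explicit set of at least $q^{\delta m}$ square waves whose pairwise correlations under $\nu_{s,u}$ are at most $\exp(-2\delta s/q^2)$ in absolute value.*

*Proof* Take all vectors $w=\sum_{l=0}^{b-1}2^lc_l$ with $c_0,\dots,c_{b-1}\in C_m$, the code of Theorem 2.1. There are $|C_m|^b\ge q^{\delta m}$ of them. Two distinct ones, $w$ and $w'$, use different codewords for some binary digit. They therefore differ in at least $\delta m$ positions.

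Fix an odd $a$. The expectation in (4.1) is a product over the $s$ groups, and a group $\Gamma$ contributes the factor

$$\frac1u\sum_{i\in\Gamma}\frac{1+\zeta^{a(w_i-w_i')}}{2}.$$

Each summand has modulus at most $1$. If $w_i\ne w_i'$, its modulus is at most

$$\cos(\pi/q)=1-2\sin^2\big(\pi/(2q)\big)\le1-2/q^2.$$

Let $h_\Gamma$ count the positions in $\Gamma$ where $w$ and $w'$ differ. The factor for $\Gamma$ then has modulus at most $1-2h_\Gamma/(uq^2)\le\exp(-2h_\Gamma/(uq^2))$. Multiplying over the groups and using $\sum_\Gamma h_\Gamma\ge\delta su$ proves the claim. □

The main theorem now follows.

**Theorem 1.1** (Restated from Sect. 1.1) *Let $2\le k\le\sqrt n$, $1\le t\le k$ and $W=72nk/t$. For an absolute constant $c>0$ and an explicit distribution $\mu$, we have $\mathrm{sqdim}_\mu(\mathrm{HS}_{k,W},2^{-ct})\ge(2k/t)^{c\sqrt n}$.*

*Proof* Set

$$s=\lfloor k/2\rfloor,\qquad u=\Big\lfloor\frac{\sqrt n}{2s}\Big\rfloor,\qquad m=su,\qquad b=\Big\lceil\tfrac12\log(2k/t)\Big\rceil.$$

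These are positive integers, and

$$k/3\le s\le k-1,\qquad \sqrt n/4\le m\le\sqrt n/2,\qquad 2k/t\le q^2\le8k/t.$$

For large $n$ we have $b\le\sqrt n/2$, so $(m+b)^2\le n$. By Lemma 3.1, the class $\mathrm{HS}_{k,W}$ on $\{-1,1\}^n$ realizes the square waves on the support of $\nu_{s,u}$. Let $\mu$ be the induced distribution.

By Lemma 4.1 and (3.1), the class contains $q^{\delta m}\ge(2k/t)^{\delta\sqrt n/8}$ concepts with pairwise correlations at most $\exp(-2\delta s/q^2)\le\exp(-\delta t/12)$. Take $c=\delta/12$. □

*Proof of Corollary 1.2* Apply Theorem 1.1 with $t=k^{1-\epsilon/2}$. For large $n$, we have $W\le n^2$ and $2^{-ct}\le\tau^2/2$. The family has size $N\ge n^{c\epsilon^2\sqrt n/2}$, while $\tau^2\ge2^{-2\sqrt n}$. Proposition 2.2 gives the bound. □

### 4.1 More than $\sqrt n$ halfspaces

Under the uniform distribution on $\mathbb Z_q^{m+1}$, the right side of (4.1) vanishes for all $w\ne w'$. So all $q^m$ square waves are pairwise orthogonal. The next lemma chooses the blocks for this family.

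**Lemma 4.2** *Let $b\ge1$ be an integer, let $D\ge4$, and put $\lambda=2b+\frac12\log D$. Suppose $\log k\ge\lambda$. Then, for some $d\le2D$, each class in Lemma 3.2 contains $N$ concepts that are pairwise orthogonal under the induced distribution, where*

$$\log N\ \ge\ \frac b{12}\min\Big\{\sqrt{\frac{D\log k}{\lambda}},\ D\Big\}.$$

*Proof* Let $r=\lfloor\min\{(\log k)/\lambda,\ D/4\}\rfloor\ge1$ and $L=\lfloor\sqrt{D/r}\rfloor\ge2$. Take $m+1=rL$ coordinates, in $r$ blocks of size $L$, and let $X=\mathbb Z_q^{m+1}$. Then $d=2rL^2\le2D$.

Each entry of a profile lies in $\{0,\dots,Lq^2-1\}$. The number of profiles is thus at most $(Lq^2)^r\le2^{\lambda r}\le k$, and Lemma 3.2 applies. By (3.1) we obtain $N=q^{rL-1}$ orthogonal concepts. Finally,

$$rL-1\ge\frac{rL}2\ge\frac{\sqrt{rD}}4,\qquad r\ge\frac18\min\Big\{\frac{\log k}\lambda,\ D\Big\},$$

and $4\sqrt8<12$. □

**Theorem 1.3** (Restated from Sect. 1.1) *Fix $0<\epsilon\le1$. For $\sqrt n\le k\le2^n$ and $W=5n^{1+\epsilon}$, we have $\mathrm{sqdim}(\mathrm{HS}_{k,W})\ge2^{\Omega(\sqrt{n\log(2k/\sqrt n)})}$.*

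*Proof* Let $\kappa=\log(2k/\sqrt n)$, so that $1\le\kappa\le\log k\le n$. Set

$$b=\big\lceil\min\{\kappa/2,\ (\epsilon/5)\log n\}\big\rceil,\qquad D=n/(64b).$$

Then $2^\lambda=4^b\sqrt D\le(8k/\sqrt n)(\sqrt n/8)=k$, so Lemma 4.2 applies. We use it with the class of Lemma 3.2(b). The dimension is $2bd\le n$. The weight is $5dq^5\le5(n/32)(32n^\epsilon)=W$. The number $N$ of orthogonal concepts satisfies

$$\log N=\Omega\Big(\min\Big\{\sqrt{n\cdot\frac{b\log k}{\lambda}},\ n\Big\}\Big).$$

Since $\kappa\le n$, it suffices to show that $(b\log k)/\lambda=\Omega(\kappa)$. If $b\ge\kappa/2$, this follows from $\log k\ge\lambda$. Otherwise $b\ge(\epsilon/5)\log n$. Then $\lambda=O(b)$, and the claim follows from $\log k\ge\kappa$. □

### 4.2 Intersections of majorities

For majorities we take $q=2$, so the gain comes entirely from the blocks.

**Theorem 1.5** (Restated from Sect. 1.1)

(a) *For integers $3\le t\le k\le\sqrt n$, we have $\mathrm{sqdim}(\mathrm{MAJ}_k,2^{-\Omega(t)})\ge2^{\Omega(\sqrt{n\log k/\log t})}$.*

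(b) *For $\sqrt n\le k\le2^n$, we have $\mathrm{sqdim}(\mathrm{MAJ}_k)\ge2^{\Omega(\sqrt{n\log k/\log n})}$.*

*Proof* (a) Set

$$r=\Big\lfloor\frac{\log k}{\log t}\Big\rfloor,\quad L=\Big\lfloor\sqrt{\frac n{640r}}\Big\rfloor,\quad s=\min\{t-2,\,L-1\},\quad u=\Big\lfloor\frac{L-1}s\Big\rfloor.$$

Since $1\le r\le\log n$, these are positive integers for large $n$.

Use the distribution $\nu_{rs,u}$, so that $m=rsu$. Form $r$ blocks of $s$ groups each, and add the index $0$ to the first block. Each block has size at most $L$. On the support, each entry of a profile lies in $\{0,\dots,s+1\}$. So there are at most $(s+2)^r\le t^r\le k$ profiles. Lemma 3.2(c) realizes the square waves in $\mathrm{MAJ}_k$ on $640rL^2\le n$ variables.

Lemma 4.1 now gives $2^{\delta m}$ concepts with correlations at most $\exp(-\delta rs/2)$. Here $m\ge r(L-1)/2=\Omega(\sqrt{nr})$. Also $rs\ge\min\{t/3,\ r(L-1)\}=\Omega(t)$, because $t\le\sqrt n$.

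(b) Apply Lemma 4.2 with $b=1$, $D=n/640$ and the class of Lemma 3.2(c). We have $320d\le n$ and $\lambda\le\frac12\log n\le\log k$. Hence $\log N=\Omega(\sqrt{n\log k/\log n})$. □

## 5 Tight bounds for intersections with a margin

We first prove the upper bound. As in Patel and Vempala (2026), the starting point is that $p$ random examples all violate the same target halfspace with probability $k^{-O(p)}$. From such examples we build a test function that correlates with many targets at once.

**Theorem 5.1** *For $k\ge2$ and $0<\rho\le1/2$,*

$$\log\mathrm{sqdim}(n,k,\rho)=O\Big(\sqrt{n\log(1/\rho)\log k}+\log(k/\rho)\Big).$$

*Proof* Scale $\mu$ so that $R=1$. Let $f_1,\dots,f_N$ have margin $\rho$ and pairwise correlations at most $1/N$. We may assume $N\ge16$. Their Gram matrix has norm at most $2$, so every bounded function $g$ satisfies

$$\sum_{i=1}^N\mathbf E[f_ig]^2\le2\,\mathbf E[g^2].\tag{5.1}$$

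Taking $g=1$ shows that at most $8$ indices have $\mathbf E[f_i]>1/2$. For each of the others, $\Pr[f_i=-1]\ge1/4$. One of the defining halfspaces of such an $f_i$, say $a_i\cdot z\ge\theta_i$, then has

$$\mu(Z_i)\ge\frac1{4k},\qquad\text{where }Z_i=\{z:a_i\cdot z\le\theta_i-\rho\}.$$

Fix an integer $p\ge1$ and a $(\rho/4)$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le(9/\rho)^n$. Put $\eta=(4k)^{-1}(2|\mathcal N|)^{-1/p}$ and

$$K=\big\{\mathbf E[g(z)z]\ :\ 0\le g\le1/\eta,\ \mathbf E[g]=1\big\}.$$

This is a nonempty convex subset of the unit ball. Its support function $h(v)=\sup_{y\in K}v\cdot y$ is therefore $1$-Lipschitz. For every $v$, the event $v\cdot z>h(v)$ has probability less than $\eta$. Otherwise its normalized indicator would give a point $y\in K$ with $v\cdot y>h(v)$.

Draw $z_1,\dots,z_p$ independently from $\mu$. Call the tuple *bad* if some $v\in\mathcal N$ has $v\cdot z_j>h(v)$ for all $j$. This happens with probability at most $|\mathcal N|\eta^p=\frac12(4k)^{-p}$. For each of at least $N/2$ indices $i$, all $p$ points lie in $Z_i$ with probability at least $(4k)^{-p}$. By averaging, some tuple that is not bad lies in $Z_i$ for all $i$ in a set $J$ with

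$$|J|\ge\tfrac14N(4k)^{-p}.\tag{5.2}$$

The convex hull $H$ of this tuple is at distance at most $\rho/2$ from $K$. If it were not, some unit vector $v$ would have $v\cdot z_j>h(v)+\rho/2$ for all $j$, and the net point nearest to $v$ would show that the tuple is bad.

Choose $y=\mathbf E[g(z)z]\in K$ within distance $2\rho/3$ of $H$. For $i\in J$ we have $H\subseteq Z_i$, so $a_i\cdot y\le\theta_i-\rho/3$. Thus $a_i\cdot(z-y)\ge\rho/3$ whenever $f_i(z)=1$.

Define $\psi(z)=g(z)\,(z-y,\,1)\in\mathbb R^{n+1}$. Using $\mathbf E[g(z)(z-y)]=0$ and $\mathbf E[g]=1$, we get

$$0\le\mathbf E\Big[(1+f_i)\,g\,\Big(a_i\cdot(z-y)-\frac\rho3\Big)\Big]=-\frac\rho3+\Big(a_i,-\frac\rho3\Big)\cdot\mathbf E[f_i\psi].$$

The vector $(a_i,-\rho/3)$ has squared norm at most $2$. Hence $\|\mathbf E[f_i\psi]\|_2^2\ge\rho^2/18$ for every $i\in J$. On the other hand, applying (5.1) to each coordinate of $\psi$ gives

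$$\sum_i\|\mathbf E[f_i\psi]\|_2^2\le2\,\mathbf E\|\psi\|_2^2\le10\,\mathbf E[g^2]\le10/\eta.$$

So $|J|\le180/(\eta\rho^2)$. Together with (5.2), this yields

$$N\le1440\,\rho^{-2}\,(4k)^{p+1}\,(9/\rho)^{n/p}.$$

Take $p=\big\lceil\sqrt{n\log(9/\rho)/\log(4k)}\,\big\rceil$. □

Polynomial-weight halfspaces on the cube have margin $n^{-O(1)}$. Theorem 5.1 therefore bounds the SQ dimension in Theorem 1.3 by $2^{O(\sqrt{n\log n\log k})}$. Over larger domains we avoid the binary encoding of Lemma 3.2(b), and the two bounds meet.

**Theorem 1.4** (Restated from Sect. 1.1) *Fix $0<\epsilon\le1$ and let $k\ge n^{1/2+\epsilon}$.*

(a) *If $\rho\le n^{-1-\epsilon}$ and $\rho^{-\epsilon}\le k\le\rho^{-n}$, then $\mathrm{sqdim}(n,k,\rho)=2^{\Theta(\sqrt{n\log(1/\rho)\log k})}$.*

(b) *If $k\le n^n$, then $\mathrm{HS}_{k,n^2}$ on $\{0,\dots,n\}^n$ has SQ dimension $2^{\Theta(\sqrt{n\log n\log k})}$.*

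*Proof* (a) Let $\ell=\log(1/\rho)$. Since $\epsilon\ell\le\log k\le n\ell$, we have $\log(k/\rho)=O(\sqrt{n\ell\log k})$. Theorem 5.1 gives the upper bound.

For the lower bound, take $b=\lfloor\epsilon^2\ell/20\rfloor$ and $D=n/2$ in Lemma 4.2, with the class of Lemma 3.2(a). The hypothesis of Lemma 4.2 holds because

$$\lambda\le\frac{\epsilon^2\ell}{10}+\frac{\log n}2\le\Big(\frac\epsilon{10}+\frac1{1+2\epsilon}\Big)\log k\le\log k.$$

The dimension is $d\le n$. Since $\log n\le\ell/(1+\epsilon)\le(1-\epsilon/2)\ell$, for large $n$ we have

$$\log(4dq^5)\le2+(1-\epsilon/2)\ell+\epsilon\ell/4\le\ell.$$

So the margin is at least $\rho$. Finally, $b=\Omega(\ell)$ and $\lambda\le\ell$. Hence

$$\log N=\Omega\big(\min\{\sqrt{n\ell\log k},\ n\ell\}\big)=\Omega\big(\sqrt{n\ell\log k}\big).$$

(b) A grid point that violates an integer inequality does so by at least $1$. The normal vectors have norm at most $n^2$, and the points have norm at most $n^{3/2}$. So every concept has margin $n^{-7/2}$, and Theorem 5.1 gives the upper bound.

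For the lower bound, take $b=\lfloor(\epsilon/5)\log n\rfloor$ and $D=n/2$ in Lemma 4.2, again with the class of Lemma 3.2(a). Then $\lambda\le\min\{\log k,\log n\}$. For large $n$, we also have $d\le n$, $q^2\le n$ and $2dq^4\le n^2$. Hence

$$\log N=\Omega\big(\min\{\sqrt{n\log n\log k},\ n\log n\}\big)=\Omega\big(\sqrt{n\log n\log k}\big).\qquad\square$$
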